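# Beyond Neighboring Pairs: What Function-Based Audits of Differential Privacy Can Prove

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black-box auditors such as DP-Auditorium average a few functions of a mechanism's output and compare the averages on one pair of neighboring datasets at a time. For full output distributions, pairs suffice by definition. This paper asks whether they still suffice for averages. They do not: every pair can be consistent with $\epsilon$-differential privacy while the same numbers, read jointly, refute a much larger parameter. We determine how large this gap can be. For any $d$ statistics, a mechanism that passes all pairwise tests has exactly the averages of some $(2d-1)\epsilon$-private mechanism, however many datasets there are. No factor below $d$ is possible, and for bounded-range privacy the optimal factor is exactly $d$. For Chebyshev polynomials of degree at most $k$, the factor is $\sqrt k$ up to a logarithm when $\epsilon$ is small, and the resulting parameter is $\Theta(\log k)$ when $\epsilon$ is constant. For approximate and Rényi differential privacy the gap is unbounded, even for quadratic polynomials.

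## 1 Introduction

Implementations of differential privacy (DP) are easy to get wrong, and black-box testing has become a standard way to find the errors. The DP-Auditorium library of Kong, Muñoz Medina, Ribero and Syed [1] rests on two design choices. First, an audit has two steps: a finder proposes neighboring datasets, and a tester compares the two output distributions. Second, the new testers are function-based. They see a distribution only through the averages of classifiers, kernel features, or functions built from neural networks or Chebyshev polynomials.

The first choice mirrors the definition of DP, but the second undermines that justification. Averages do not determine a distribution. Two pairs that share a dataset may each have a private explanation, while the two explanations assign different distributions to the shared dataset. This raises the following question.

> Suppose that an ideal finder has tried every neighboring pair, and that the averages reveal no violation on any of them. Is there a single private mechanism with these averages, and with what parameter?

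The answer tells us both what a passed audit establishes and how much evidence the two-step design discards.

### 1.1 Contributions.

- We introduce a joint tester, which reads the same averages on several datasets at once. It can detect every violation that these averages imply (Proposition 3.3).
- For arbitrary $d$ statistics, we show that pairwise testing understates the provable pure DP parameter by a factor of at most $2d-1$, and that a factor of $d$ can be approached. For bounded range the optimal factor is exactly $d$ (Theorems 4.1 and 4.2).
- For the first $k$ Chebyshev moments of a scalar output, we determine the loss within a factor $O(\log k)$ for every $\epsilon$. For small $\epsilon$ it grows like $\sqrt k$ rather than $k$. This is our main technical result (Theorem 4.3).
- For approximate and Rényi DP, we show that no such bound exists (Theorem 4.4).

Section 2 fixes notation, Section 3 describes joint testing, and Section 4 states the bounds. The longer proofs are in the Appendix.

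### 1.2 Related work.

**Auditing literature.** The testers of [1–4] compare two datasets at a time, as do recent kernel, Rényi and sequential testers [5–7]. One-run audits [8] randomize over many datasets in order to save samples. The gap studied here persists with unlimited samples.

**Restricted adversary literature.** Capacity bounded DP [9] defines privacy through pairwise divergences restricted to a function class. For efficient adversaries, Mironov et al. [10] obtain a private model for each pair from a dense model theorem. Under cryptographic assumptions, one model need not serve all pairs [11]. For low-dimensional tasks, [12, 13] construct statistically private mechanisms of comparable utility, but they do not reproduce a given class of averages.

The closest result we know is due to Yoshida [14], who compares quantum and classical local privacy. In our language, he treats $t$ mutually neighboring datasets whose moment vectors are density matrices. He obtains a private model with $e^{\epsilon'}-1=(t-1)(e^\epsilon-1)$, and shows that $\epsilon'=\epsilon$ fails for $t\ge3$. His upper bound is better than ours for a few mutually neighboring datasets, but it grows with $t$. His lower bound on $\epsilon'/\epsilon$ stays below $\sqrt2$ as $\epsilon\to0$. Our upper bounds hold uniformly over all neighbor graphs and have nearly matching lower bounds.

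Chebyshev moment matching has also been used for private synthetic data [15]. There the moments are matched approximately, and their sensitivity is additive.

**Techniques.** Theorem 4.1 uses the Wachspress–Warren barycentric coordinates and their derivation by polar duality [16, 17]. What we add is their privacy analysis and their optimality. Theorem 4.2(ii) is a packing argument in the style of [18]. Theorem 4.3 borrows two further ideas: deriving concentration from the Brunn–Minkowski inequality [19], and mixing in a reference distribution to obtain pure privacy (see, e.g., [20]).

## 2 Preliminaries

**Notation.** The output space $\mathcal X$ is a compact metric space, and $Pg=\int g\,dP$. A domain $\mathcal D$ is a collection of finite multisets of records. We write $D\sim D'$ if the two differ by adding or removing a record. Our upper bounds hold for any symmetric neighbor relation.

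We write $P\approx_\epsilon Q$ if $e^{-\epsilon}Q\le P\le e^\epsilon Q$, where $\epsilon>0$. The letters $c_1,c_2,\dots$ denote absolute constants.

**Definition 2.1.** Let $(P,Q)$ range over the pairs $(\mathcal M(D),\mathcal M(D'))$ with $D\sim D'$. The mechanism $\mathcal M$

- is *$\epsilon$-DP* if always $P\approx_\epsilon Q$;
- is *$(\epsilon,\delta)$-DP* if always $P(A)\le e^\epsilon Q(A)+\delta$ for all events $A$;
- is *$(\alpha,\epsilon)$-Rényi DP* [21] if always $\frac1{\alpha-1}\log\int (dP/dQ)^\alpha dQ\le\epsilon$;
- has *$\epsilon$-bounded range* [22] if $\log dP/dQ$ always lies in an interval of length $\epsilon$, which may depend on the pair.

In the last two items we require $P\ll Q$.

**Definition 2.2.** A *class of $d$ statistics* is a $(d+1)$-dimensional space $\Psi$ of continuous functions on $\mathcal X$ that contains the constants, with $d\geq1$. The *moment vector* $m(\mu)$ of a measure $\mu$ lists its integrals against a fixed basis of $\Psi$. We write $P\equiv Q$ if $m(P)=m(Q)$.

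The moment vectors of finite nonnegative measures form a closed pointed cone $C$. Its dual cone consists of the nonnegative functions in $\Psi$. We write $m\preceq m'$ if $m'-m\in C$.

**Remark 2.3.** Any finite list of bounded measurable statistics fits this setting: regard the vector of statistics as the output, and take $\mathcal X$ to be the closure of its range. In [1], a trained classifier contributes one statistic. A Rényi witness $h$ contributes two, namely $e^{(\alpha-1)h}$ and $e^{\alpha h}$. An MMD kernel of rank $d$ contributes $d$.

## 3 Joint Testing Framework

We first separate what pairs can show from what the averages can show.

**Definition 3.1.** A mechanism $\mathcal M$ is *pairwise $\epsilon$-consistent* if for every $D\sim D'$ there are $P\equiv\mathcal M(D)$ and $Q\equiv\mathcal M(D')$ with $P\approx_\epsilon Q$.

It is *jointly $\epsilon$-consistent* if some $\epsilon$-DP mechanism $\mathcal M'$ satisfies $\mathcal M'(D)\equiv\mathcal M(D)$ for all $D$. We call $\mathcal M'$ a *model* of $\mathcal M$. Both terms extend to the other notions in Definition 2.1.

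Let $J_\Psi(\epsilon)$ be the infimum of all $\epsilon'$ such that, on every domain, pairwise $\epsilon$-consistency implies joint $\epsilon'$-consistency.

If $\mathcal M$ is pairwise consistent, no choice of divergence can expose it from the averages on a single pair. The condition is equivalent to passing the hockey-stick test of [1] over $\Psi$.

**Lemma 3.2.** For distributions $P,Q$, the following are equivalent.

1. There are $P'\equiv P$ and $Q'\equiv Q$ with $P'\approx_\epsilon Q'$.
2. $Pg\le e^\epsilon Qg$ and $Qg\le e^\epsilon Pg$ for all $g\in\Psi$ with $0\le g\le1$.
3. $m(P)=a+b$ and $m(Q)=e^\epsilon a+e^{-\epsilon}b$ for some $a,b\in C$.

*Proof.* Clearly 1 implies 2. Given 2, duality places $m(Q)-e^{-\epsilon}m(P)$ and $e^\epsilon m(P)-m(Q)$ in $C$. Dividing them by $e^\epsilon-e^{-\epsilon}$ gives $a$ and $b$. Given 3, represent $a$ and $b$ by measures and form the same two combinations. ∎

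Joint consistency has a similar dual description. Call $w\in[0,\infty)^S$ *admissible* for a finite set $S\subseteq\mathcal D$ if $w_D\le e^\epsilon w_{D'}$ for all neighbors in $S$. An *$\epsilon$-certificate* is a family $(g_D)_{D\in S}$ in $\Psi$ such that
$$\sum_{D\in S}w_D\,g_D(x)\le0\qquad\text{for all }x\in\mathcal X\text{ and all admissible }w.$$
Its *value* is $\sum_D\mathcal M(D)g_D$.

**Proposition 3.3.** A mechanism is jointly $\epsilon$-consistent if and only if no $\epsilon$-certificate has positive value.

---
**Algorithm 1** JointTester

1. **Inputs:** mechanism $\mathcal M$; $\epsilon$-certificate $(g_D)_{D\in S}$; sample size $N$; failure probability $\beta$.
2. For each $D\in S$, let $\hat g_D$ be the mean of $g_D$ over $N$ fresh draws from $\mathcal M(D)$.
3. Set $B^2=\sum_D\|g_D\|_\infty^2$.
4. Report a violation if $\sum_D\hat g_D>B\sqrt{2\log(1/\beta)/N}$.

---

By Hoeffding's inequality, an $\epsilon$-DP mechanism is reported with probability at most $\beta$. A certificate of value $v>0$ succeeds with probability at least $1-\beta$ once $N\ge8B^2\log(1/\beta)/v^2$. Thus $J_\Psi(\epsilon)$ is the supremum of the parameters that Algorithm 1 can refute on mechanisms that pass all pairwise tests at level $\epsilon$.

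## 4 The Cost of Testing Pairs

We always have $J_\Psi(\epsilon)\ge\epsilon$. To see this, apply randomized response to a minimizer and a maximizer of a nonconstant $g\in\Psi$, and test with $g-\min g$. For histograms $J_\Psi(\epsilon)=\epsilon$, because the averages determine the distribution of the bin. Function-based testers behave differently.

### 4.1 Pure DP with arbitrary statistics

**Theorem 4.1.** Let $\Psi$ be a class of $d$ statistics, let $|\mathcal D|\ge2$, and put $r=\min\{d,|\mathcal D|-1\}$. Every pairwise $\epsilon$-consistent mechanism is jointly $(2r-1)\epsilon$-consistent. In particular,
$$J_\Psi(\epsilon)\le(2d-1)\epsilon .$$
For bounded range, the same statement holds with $r\epsilon$ in place of $(2r-1)\epsilon$.

**Theorem 4.2.** Let $\Psi$ be the affine functions on $\mathcal X\subset\mathbb R^d$.

(i) If $\mathcal X=\{\pm e_1,\dots,\pm e_d\}$, then $\sinh J_\Psi(\epsilon)\ge d(1-e^{-\epsilon})$, so $\liminf_{\epsilon\to0}J_\Psi(\epsilon)/\epsilon\ge d$. For bounded range, the factor $d$ cannot be lowered. Both claims need only $d+1$ datasets.

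(ii) If $\mathcal X$ is the unit sphere and $d\ge2$, then $J_\Psi(\epsilon)\ge(d-1)\epsilon/2$ for every $\epsilon$.

We make two remarks. First, the model in Theorem 4.1 matches the averages exactly, with no dependence on the size of the datasets or the conditioning of $\Psi$. Second, an audit that reads $t$ datasets jointly gains a factor $O(t)$ at most, and part (i) shows that this order is attained.

### 4.2 Pure DP with Chebyshev polynomials

Let $\Psi_k$ be the span of the Chebyshev polynomials of degree at most $k$ on $[-1,1]$, and let $J_k=J_{\Psi_k}$. This is one of the two function classes proposed in [1]. There it parametrizes the exponent of a Rényi witness. Here the polynomials themselves are averaged, as in the hockey-stick test.

**Theorem 4.3.** For all $k\ge3$ and $\epsilon>0$,
$$\log\Big(1+\frac{(1-e^{-\epsilon})\sqrt k}{30}\Big)\;\le\;J_k(\epsilon)\;\le\;\min\Big\{c_1\,\epsilon\sqrt k\log k,\ \ 3\epsilon+\log\big(513(k+1)^5\big)\Big\}.$$

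For $\epsilon\le k^{-1/2}$, the ratio $J_k(\epsilon)/\epsilon$ is therefore $\Omega(\sqrt k)$ and $O(\sqrt k\log k)$. For $\epsilon\ge k^{-a}$ with fixed $a<1/2$, we get $J_k(\epsilon)=\Theta(\epsilon+\log k)$.

The lower bound uses outputs clustered around roughly $k/2$ points. The moments reveal the location of each cluster but only the total spread. One pair can be explained by giving all the spread to the cluster that moves, whereas a single model must share it among the clusters. The certificate is explicit and needs only $\mathrm{poly}(k,1/\epsilon)$ samples.

For the upper bound, we add symmetric noise to the moment matrix and draw one output from a distribution with the noisy moments. With high probability the noise has privacy loss $O(\epsilon\sqrt k\log k)$. Since the output is one-dimensional, all the distributions involved can be placed below $\mathrm{poly}(k)$ times one reference density. A small multiple of that density then absorbs the rare large losses.

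### 4.3 Approximate and Rényi DP

**Theorem 4.4.** Let $\Psi=\Psi_k$ with $k\ge2$.

(i) For every $\delta\in(0,1)$, some mechanism on three datasets is pairwise consistent with $(0,\delta)$-DP, but is not jointly consistent with $(\epsilon',\delta')$-DP for any $\epsilon'<\infty$ and $\delta'<1/2$.

(ii) For all $\alpha>1$ and $0<\epsilon<\epsilon'<\infty$, some mechanism is pairwise consistent with $(\alpha,\epsilon)$-Rényi DP, but is not jointly consistent with $(\alpha,\epsilon')$-Rényi DP. The number of datasets depends only on $\alpha$.

## 5 Conclusion

Once an auditor replaces distributions by averages, searching over neighboring pairs no longer extracts all the evidence. For pure DP the loss is linear in the number of statistics in the worst case, and about its square root for Chebyshev moments. For approximate and Rényi DP it is unbounded.

Our models show that the measurements have a private explanation. They do not show that the audited mechanism is private, and we make no claim that they can be computed efficiently. Two gaps remain open: the constant between $d$ and $2d-1$ for pure DP, and the logarithm in Theorem 4.3.

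## Appendix A: Additional lemmas and proofs

Write $m_D=m(\mathcal M(D))$ and $\gamma=1-e^{-\epsilon}$. Note that $1+\gamma\le e^\epsilon$.

If $\mathcal M$ is pairwise $\epsilon$-consistent and $D\sim D'$, Lemma 3.2 joins $m_D$ to $m_{D'}$ by the path $m_s=e^sa+e^{-s}b$, for $0\le s\le\epsilon$. With a dot denoting $d/ds$, this path satisfies
$$-m_s\preceq\dot m_s\preceq m_s.\tag{1}$$
So it suffices to represent moment vectors by densities whose logarithms have derivative at most $L$ in absolute value along such paths. This gives an $L\epsilon$-DP model. Connected components of the neighbor graph can be treated separately.

### A.1 Proof of Proposition 3.3

Let $\mathcal M'$ be an $\epsilon$-DP model. The densities of $(\mathcal M'(D))_{D\in S}$ with respect to their sum form an admissible vector almost everywhere. Integrating shows that every certificate has value at most $0$.

Conversely, fix a finite $S$. Consider the convex cone generated by the vectors $(w_D\,m(\delta_x))_{D\in S}$, with $x\in\mathcal X$ and $w$ admissible. After normalizing $\sum_D w_D=1$, the generators form a compact subset of a hyperplane that misses the origin. The cone is therefore closed, and its polar is the set of certificates on $S$.

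If no certificate has positive value, $(m_D)_{D\in S}$ is thus a finite sum of generators, given by pairs $(w^i,x_i)$. Then $D\mapsto\sum_iw^i_D\delta_{x_i}$ is an $\epsilon$-DP model on $S$. The assignments of distributions to $\mathcal D$ that are models on $S$ form a closed set in a product of weakly compact spaces. These sets have the finite intersection property, so a model exists on all of $\mathcal D$. ∎

### A.2 Proof of Theorem 4.1

We use the Minkowski–Radon theorem [23]: if $\Sigma$ is an $r$-dimensional convex body with centroid $c$, and $y\in\Sigma$, then $c+(c-y)/r\in\Sigma$.

Fix a connected component and let $E$ be the span of its moment vectors. If $\dim E=1$, a constant model works. Otherwise, decreasing $r$ if necessary, assume $\dim E=r+1$.

Put $C_0=C\cap E$. The sum of a basis chosen among the $m_D$ is interior to $C_0$ in $E$. By connectivity, each $m_D$ dominates a positive multiple of this sum. Hence all $m_D$, and the paths (1) between them, are interior.

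Let $C_0^*\subset E$ be the dual cone for the Euclidean inner product. For interior $m$, set
$$W(m)=\int_{C_0^*}e^{-\langle m,y\rangle}dy<\infty.$$
The inward unit normal $\mathbf n(y)$ of $C_0^*$ exists almost everywhere on the boundary, is constant along rays, and lies in $C_0$. The divergence theorem gives
$$m\,W(m)=\int_{\partial C_0^*}\mathbf n(y)\,e^{-\langle m,y\rangle}\,dS(y).$$
Let $\sigma$ be $(r-1)$-dimensional Hausdorff measure on the unit vectors of $\partial C_0^*$. Integrating along rays yields
$$m=\int\mathbf n(\omega)\,p_m(\omega)\,d\sigma(\omega),\qquad p_m(\omega)=\frac{(r-1)!}{W(m)\,\langle m,\omega\rangle^{r}}.\tag{2}$$

Choose measures $\xi_\omega$ on $\mathcal X$ with $m(\xi_\omega)=\mathbf n(\omega)$, measurably in $\omega$. This is possible because a continuous surjection between compact metric spaces has a Borel section; apply this to the moment map on probability measures. By (2), the measure $\mu_m=\int\xi_\omega\,p_m(\omega)\,d\sigma$ has moment vector $m$. Our model is $D\mapsto\mu_{m_D}$, and it suffices to bound ratios of the weights $p_m$.

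*Bounded range.* If a pair is consistent with $\epsilon$-bounded range, then $\log(\langle m_D,\omega\rangle/\langle m_{D'},\omega\rangle)$ stays in an interval of length $\epsilon$. Since $W$ does not depend on $\omega$, the function $\log(p_{m_D}/p_{m_{D'}})$ stays in an interval of length $r\epsilon$.

*Pure DP.* At a point $m$ of a path (1), let $\Sigma=\{y\in C_0^*:\langle m,y\rangle=1\}$, with centroid $c$. By (1), $|\langle\dot m,y\rangle|\le1$ on $\Sigma$. Integration along rays gives $\frac d{ds}\log W=-(r+1)\langle\dot m,c\rangle$.

Put $y=\omega/\langle m,\omega\rangle$ and $y'=c+(c-y)/r$. Both lie in $\Sigma$, and
$$\frac d{ds}\log p_m(\omega)=\langle\dot m,(r+1)c-ry\rangle=r\langle\dot m,y'\rangle-(r-1)\langle\dot m,y\rangle .$$
This is at most $2r-1$ in absolute value. ∎

### A.3 Proof of Theorem 4.2

(i) Let $\mathcal M(\emptyset)$ have mean $0$, and let $\mathcal M(\{j\})$ have mean $\gamma e_j$ for $j=1,\dots,d$. The $j$th pair is explained by the weights $(\frac12,\frac12)$ and $(\frac{1+\gamma}2,\frac{1-\gamma}2)$ on $\pm e_j$.

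On $\emptyset$, any model gives $e_j$ and $-e_j$ the same mass $w_j$, and some $w_j\le1/(2d)$. If the model is $\epsilon'$-DP, then $\gamma\le w_j(e^{\epsilon'}-e^{-\epsilon'})$. Hence $\sinh\epsilon'\ge d\gamma$.

If the model has $\epsilon'$-bounded range, its likelihood ratios differ by at most $e^{\epsilon'}-1$, since the smallest is at most $1$. Hence $\epsilon'\ge\log(1+2d\gamma)$. The pairwise explanations have range $\log\frac{1+\gamma}{1-\gamma}$, and the quotient of these two logarithms tends to $d$ as $\gamma\to0$.

(ii) Let $D_{z,j}$ consist of $j\ge0$ copies of a unit vector $z$, and let $\mathcal M(D_{z,j})$ have mean $(1-e^{-j\epsilon})z$. The distributions on $\{z,-z\}$ with mass $e^{-j\epsilon}/2$ at $-z$ show pairwise $\epsilon$-consistency.

Let $\mathcal M'$ be an $\epsilon'$-DP model. By Markov's inequality, $\mathcal M'(D_{z,j})$ gives mass at least $1/2$ to the cap $\{x:1-\langle x,z\rangle\le2e^{-j\epsilon}\}$. So $\mathcal M'(\emptyset)$ gives this cap mass at least $e^{-j\epsilon'}/2$. Averaging over uniform $z$ gives
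$$e^{-j\epsilon'}=O_d\big(e^{-j\epsilon(d-1)/2}\big).$$
Now let $j\to\infty$. ∎

### A.4 Proof of Theorem 4.3: lower bound

Through $x=\cos\theta$, we identify $\Psi_k$ with the even trigonometric polynomials of degree at most $k$. Likewise, we identify measures on $[-1,1]$ with even measures on the circle. A prime denotes $d/d\theta$.

We use the Fejér–Riesz theorem [24]: a nonnegative trigonometric polynomial of degree at most $k$ equals $|\sum_{l=0}^ka_le^{il\theta}|^2$ for some complex numbers $a_l$.

*The mechanism.* Let $\theta_j=2\pi j/k$. Let $\mu_0$ put mass $1-k^{-2}$ uniformly on $\theta_0,\dots,\theta_{k-1}$, and mass $k^{-2}$ uniformly on the circle. We claim that
$$|g'(\theta_j)|\le3k^{5/2}\,\mu_0g\qquad\text{for all nonnegative }g\in\Psi_k.\tag{3}$$

Write $g=|c(e^{ik\theta}-1)+b(\theta)|^2$, where $b$ has frequencies $0,\dots,k-1$ and coefficient norm $\|b\|$. The discrete and continuous Parseval identities give
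$$\mu_0g\ge(1-k^{-2})\|b\|^2+k^{-2}|c|^2.$$
Also $|b|\le\sqrt k\|b\|$ and $|b'|\le k^{3/2}\|b\|$. Therefore
$$|g'(\theta_j)|\le2\sqrt k\|b\|\big(k|c|+k^{3/2}\|b\|\big)\le(k^{5/2}+2k^2)\big(\|b\|^2+k^{-2}|c|^2\big).$$
This implies (3) for $k\ge3$.

Let $\eta=\gamma/(3k^{5/2})$, and let $j$ range over $1\le j<k/2$. There are at least $k/4$ such indices. By (3), on nonnegative $g$ the functional $g\mapsto\mu_0g+\eta g'(\theta_j)$ lies between $(1-\gamma)\mu_0g$ and $(1+\gamma)\mu_0g$. It sends $1$ to $1$, so it is represented by a distribution $\mu_j$.

Set $\mathcal M(\emptyset)=\mu_0$ and $\mathcal M(\{j\})=\mu_j$. By Lemma 3.2, $\mathcal M$ is pairwise $\epsilon$-consistent.

*The certificate.* Let $w=1-\cos k\theta$ and $h(\theta)=k^{-2}w\cot(\theta/2)$. Then $h$ is an odd trigonometric polynomial of degree $k$, with $h'(0)=1$ and $h'(\theta_i)=0$ for $0<i<k$. Hence
$$g_j(\theta)=h(\theta-\theta_j)-h(\theta+\theta_j)$$
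belongs to $\Psi_k$ and satisfies $g_j'(\theta_j)=1$.

We have $\sum_j|g_j|\le\sum_{i=0}^{k-1}|h(\theta-\theta_i)|$. Since $|\sin ku|\le k|\sin u|$, the node nearest to $\theta$ contributes at most $\sqrt{2w}/k\le w+\frac1{2k^2}$. Every other node is at distance at least $\pi/k$ and contributes at most $w/k$. Thus
$$\sum_j|g_j|\le g_*:=2w+\frac1{2k^2}\in\Psi_k,\qquad\mu_0g_*=\frac5{2k^2}.$$

An $\epsilon'$-DP model satisfies $|\mathcal M'(\{j\})-\mathcal M'(\emptyset)|\le(e^{\epsilon'}-1)\mathcal M'(\emptyset)$. It follows that
$$\frac{k\eta}4\le\sum_j(\mu_j-\mu_0)g_j\le(e^{\epsilon'}-1)\frac5{2k^2},$$
that is, $e^{\epsilon'}-1\ge\gamma\sqrt k/30$. ∎

To run Algorithm 1, take $g_{\{j\}}=g_j$ and $g_\emptyset=-\sum_jg_j-(e^{\epsilon'}-1)g_*$. When $e^{\epsilon'}-1\le\gamma\sqrt k/60$, this $\epsilon'$-certificate has value at least $\gamma k^{-3/2}/24$, and $B^2=O(k)$.

### A.5 Proof of Theorem 4.3: upper bounds

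Let $n=k+1$ and $\phi(\theta)=(1,e^{i\theta},\dots,e^{ik\theta})^\top$. For an even measure $\mu$, put $\mathsf T(\mu)=\int\phi\phi^*d\mu$. The entries of this matrix are the Chebyshev moments of $\mu$. It lies in the $n$-dimensional space $\mathcal T$ of real symmetric $n\times n$ Toeplitz matrices.

By the Carathéodory–Toeplitz theorem [24], $T\in\mathcal T$ has a representing measure exactly when it is positive semidefinite, and that measure is unique when $T$ is singular. So $\preceq$ is the usual matrix order.

If one matrix in a connected component is singular, then all are. By uniqueness, the pairwise explanations then already form an $\epsilon$-DP model. From now on all moment matrices are positive definite.

We write $\|\cdot\|_p$ for the Schatten norm and $\|\cdot\|$ for the operator norm. Define
$$K_T=\phi^*T^{-1}\phi,\qquad\Pi_T=\frac{T^{-1/2}\phi\phi^*T^{-1/2}}{K_T},\qquad\nu_T=\frac{\|\Pi_T'\|_2}{K_T}.$$
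Here $\Pi_T(\theta)$ is a rank-one projection. The even function $\nu_T$ is our reference density, taken with respect to $d\theta$.

**Lemma A.1.** If $c^{-1}T\preceq Y\preceq cT$, then $\nu_Y\le c^3\nu_T$. Along paths (1), $|\dot\nu_T|\le3\nu_T$. Moreover, $\mathsf T(\nu_T)\preceq8n^3T$.

*Proof.* Let $\Delta_T>0$ be the Gram determinant of $\phi,\phi'$ in the inner product given by $T^{-1}$. Differentiating the projection gives $\|\Pi_T'\|_2^2=2\Delta_T/K_T^2$, so $\nu_T=\sqrt{2\Delta_T}/K_T^2$. Passing from $T$ to $Y$ changes $K$ by a factor of at most $c$, and $\Delta$ by a factor of at most $c^2$. This proves the first two claims.

The real and imaginary parts of the entries of $\Pi_T$ are $2n^2$ functions with values in $[-1,1]$. Each is a ratio of trigonometric polynomials of degree at most $k$. Unless it is constant, it takes each value at most $2k$ times, so its total variation is at most $4k$.

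Hence $\int\|\Pi_T'\|_2\,d\theta\le8n^3$. The last claim follows from
$$T^{-1/2}\,\mathsf T(\nu_T)\,T^{-1/2}=\int\Pi_T\,\|\Pi_T'\|_2\,d\theta.\qquad∎$$

**Lemma A.2.** Every positive definite $T\in\mathcal T$ equals $\mathsf T(\kappa_T)$ for an even density with $0\le\kappa_T\le4n^2\nu_T$. The choice can be made measurable in $(T,\theta)$.

*Proof.* The moment matrices of such densities form a compact convex set with support function $g\mapsto4n^2\int g_+\nu_T$. Let $\mu$ represent $T$. By separation, it suffices to show that $\mu g\le4n^2\int g_+\nu_T$ for every $g\in\Psi_k$ with $\mu g>0$.

The measure $\pi=K_T\mu$ satisfies $\int\Pi_T\,d\pi=I$, so it has mass $n$. Put $f=g/K_T$ and $F=\max f$. Then $0<\mu g=\pi f\le nF$.

Applying the Fejér–Riesz theorem to $FK_T-g$ gives $F-f=v^*\Pi_Tv$ for some $v\in\mathbb C^n$. Integrating against $\pi$ gives $|v|^2=nF-\mu g\le nF$. Consequently
$$|f'|\le nF\,\|\Pi_T'\|_2 .$$

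Let $\theta_*$ maximize $f$. Since $\int\operatorname{tr}(\Pi_T(\theta_*)\Pi_T)\,d\pi=1$, this trace is at most $1/n\le1/2$ somewhere. So the curve $\Pi_T$ has length at least $1$ in the norm $\|\cdot\|_2$. On the arc of this curve that starts at $\theta_*$ and has length $1/(2n)$, we have $f\ge F/2$. Therefore
$$\int g_+\nu_T=\int f_+\|\Pi_T'\|_2\,d\theta\ge\frac F{4n}\ge\frac{\mu g}{4n^2}.$$

Finally, the permissible ratios $\kappa_T/\nu_T$ form nonempty subsets of a weak\*-compact metrizable ball of $L^\infty$, with closed graph in $T$. The Kuratowski–Ryll-Nardzewski theorem gives a measurable selection. ∎

The next lemma supplies the noise. Its shape depends on $R$, so we must control changes of shape as well as shifts.

**Lemma A.3.** For all sufficiently large $n$, there are probability densities $\rho_R$ on $\mathcal T$, indexed by positive definite $R\in\mathcal T$, with the following properties.

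1. $\rho_R$ is symmetric about $R$ and supported on $\{R/2\preceq Y\preceq3R/2\}$.
2. $\rho_R(Y)$ is locally Lipschitz in $(R,Y)$.
3. Whenever $-R\preceq\dot R\preceq R$,
$$\int\big(|\dot\rho_R|-\Lambda\rho_R\big)_+\,dY\le n^{-6},\qquad\Lambda=c_2\sqrt n\log n.$$

*Proof.* **Construction.** Let $p$ be the least even integer with $p\ge\log n$, so that $n^{1/p}\le e$. Put
$$X=R^{-1/2}(Y-R)R^{-1/2},\qquad U=\frac np\|4X\|_p^p,\qquad A=\frac{4n}p,$$
and let $\rho_R(Y)\propto(e^{-U}-e^{-A})_+$. On $\Omega=\{U<A\}$ we have $\|4X\|_p\le4^{1/p}$, hence $\|X\|\le1/2$. Properties 1 and 2 follow.

Let $q\propto e^{-U}$ be the untruncated probability density, and let $\mathbb E$ denote expectation under $q$. Since $U$ is $p$-homogeneous in $X$ on a space of dimension $n$, it has the Gamma law with shape $n/p$. Thus
$$\mathbb E\min\{1,e^{U-A}\}\le\mathbb Ee^{(U-A)/2}=2^{n/p}e^{-2n/p}\le e^{-n/p}.\tag{4}$$
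In particular, $\rho_R=q\,(1-e^{U-A})_+/Z$, where $Z\ge1/2$ does not depend on $R$.

Let $V=R^{-1/2}\dot RR^{-1/2}$, so $\|V\|\le1$. At fixed $Y$ we have $U=\frac np4^p\operatorname{tr}(R^{-1}Y-I)^p$. Hence
$$G:=-\dot U=n4^p\operatorname{tr}\big(V(I+X)X^{p-1}\big).$$
Since $\dot q=(G-\mathbb EG)q$, for almost every $Y$ we have
$$\dot\rho_R=(G-\mathbb EG)\,\rho_R+Z^{-1}G\,e^{U-A}\,\mathbf 1_\Omega\,q.\tag{5}$$
The inequality $|x|^{p-1}\le1+|x|^p$, applied to the eigenvalues of $4X$, gives $|G|\le4n^2+5pU$. By (4), the last term of (5) has $L^1$ norm at most $n^{-7}$ for large $n$. It remains to show that $G$ concentrates.

**A volume inequality.** Let $E=R^{-1/2}\mathcal TR^{-1/2}$, which contains $V$. For $|t|\le1/2$, define the convex body
$$B_t=\{X\in E:\|(I+tV)^{-1}X\|_p\le1\}.$$
Suppose $X_\pm=(I\pm tV)H_\pm$ with $\|H_\pm\|_p\le1$. Then
$$X_++X_-=\begin{pmatrix}I+tV&I-tV\end{pmatrix}\begin{pmatrix}H_+\\H_-\end{pmatrix}.$$
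The first factor has operator norm at most $\sqrt{2(1+t^2)}$. The second has squared $p$-norm $\|H_+^\top H_++H_-^\top H_-\|_{p/2}\le2$. Therefore
$$\tfrac12(B_t+B_{-t})\subseteq\sqrt{1+t^2}\,B_0.$$
The Brunn–Minkowski inequality $\operatorname{vol}(\frac{K+L}2)^2\ge\operatorname{vol}K\cdot\operatorname{vol}L$ [23] now gives
$$\operatorname{vol}B_t\cdot\operatorname{vol}B_{-t}\le e^{nt^2}(\operatorname{vol}B_0)^2.$$

Put $X_t=(I+tV)^{-1}(X-tV)$ and $U_t=\frac np\|4X_t\|_p^p$. By translation invariance and homogeneity, $\int_Ee^{-U_t}dX$ is a fixed multiple of $\operatorname{vol}B_t$. Hence
$$\mathbb Ee^{U-U_t}\cdot\mathbb Ee^{U-U_{-t}}\le e^{nt^2}.\tag{6}$$

**Concentration.** Work on $\Omega$, with $|t|\le1/p$. We have $X_t=(I+tV)^{-1}(I+X)-I$ and $\|V\|_p\le e$. So the first two $t$-derivatives of $X_t$ have $p$-norm $O(1)$, and $\|4X_t\|_p\le1+O(1/p)$.

Now $U_t$ is $n/p$ times the trace of a product of $p$ factors, each equal to $4X_t$ or its transpose. Its second derivative is a sum of $p^2$ such traces. By Hölder's inequality each trace is $O(1)$, so $|\partial_t^2U_t|\le c_3np$. Also $\partial_tU_t|_{t=0}=-G$. Thus
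$$U-U_t\ge tG-c_3npt^2\quad\text{on }\Omega.$$

Let $\bar G=\mathbb E[G\mid\Omega]$. By (4) and Jensen's inequality, $\mathbb E[e^{-tG}\mathbf 1_\Omega]\ge\frac12e^{-t\bar G}$. Restricting both expectations in (6) to $\Omega$ therefore gives
$$\mathbb E\big[e^{t(G-\bar G)}\mathbf 1_\Omega\big]\le2e^{c_4npt^2}\qquad(|t|\le1/p).$$
By Cauchy–Schwarz and (4), $|\bar G-\mathbb EG|\le2(\mathbb EG^2)^{1/2}e^{-n/(2p)}\le1$ for large $n$.

Take $t=\pm n^{-1/2}$ and use $y_+\le\sqrt n\,e^{y/\sqrt n}$. For large enough $c_2$, we obtain
$$\mathbb E\big[(|G-\mathbb EG|-\Lambda)_+\mathbf 1_\Omega\big]\le4\sqrt n\,\exp\Big(c_4p-\frac{\Lambda-1}{\sqrt n}\Big)\le n^{-7}.$$
Since $\rho_R\le2q\mathbf 1_\Omega$, equation (5) bounds the integral in property 3 by $3n^{-7}\le n^{-6}$. ∎

**Completing the proof.** Put $\tau=1/(16n^3)$ and $R=T-\tau\,\mathsf T(\nu_T)$. By Lemma A.1, $T/2\preceq R\preceq T$.

*The logarithmic bound.* The density $\tau\nu_T+\kappa_R$ represents $T$. By Lemmas A.1 and A.2, it lies between $\tau\nu_T$ and $(\tau+32n^2)\nu_T$. The reference densities of two neighbors differ by a factor of at most $e^{3\epsilon}$. The likelihood ratios of this model are therefore at most $(1+512n^5)e^{3\epsilon}$, which gives
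$$J_k(\epsilon)\le3\epsilon+\log(513n^5).$$

*The square-root bound.* Theorem 4.1 covers bounded $k$, so assume that $n$ is large. Define
$$\mu_T=\tau\nu_T+\lambda,\qquad\lambda(\theta)=\int\kappa_Y(\theta)\,\rho_R(Y)\,dY.$$
Since $\rho_R$ has mean $R$, the density $\mu_T$ represents $T$.

Along a path (1), Lemma A.1 gives
$$\pm\dot R\preceq T+3\tau\,\mathsf T(\nu_T)\preceq\tfrac52T\preceq5R.$$
On the support of $\rho_R$ we have $T/4\preceq Y\preceq4T$, so $\kappa_Y\le256n^2\nu_T$. We may differentiate under the integral by properties 1 and 2 of Lemma A.3. Applying property 3 to $\dot R/5$ gives, for large $n$,
$$|\dot\lambda|\le5\Lambda\lambda+5n^{-6}\cdot256n^2\,\nu_T\le5\Lambda\lambda+\tau\nu_T .$$
Together with $|\dot\nu_T|\le3\nu_T$, this yields $|\dot\mu_T|\le(5\Lambda+4)\mu_T$. The model is therefore $(5\Lambda+4)\epsilon$-DP, which proves $J_k(\epsilon)\le c_1\epsilon\sqrt k\log k$. ∎

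### A.6 Proof of Theorem 4.4

The moment vector of the uniform distribution $\upsilon$ on $[-1,1]$ is interior to $C$, and $m(\delta_x)-m(\delta_0)=O_k(|x|)$. So there is $b_k\in(0,1)$ with the following property. For every $q_0\in(0,1)$ and $a=b_kq_0$, there are distributions $\sigma_\pm$ such that
$$(1-q_0)\delta_{\pm a}+q_0\sigma_\pm\equiv(1-q_0)\delta_0+q_0\upsilon .$$
Put $P_\pm(q)=(1-q)\delta_{\pm a}+q\sigma_\pm$. Then $P_+(q_0)\equiv P_-(q_0)$.

(i) Take $q_0=\delta$. Assign the distributions $\delta_{-a}$, $P_+(q_0)$, $\delta_a$ to a chain of three datasets. The two pairs are explained by $(\delta_{\pm a},P_\pm(q_0))$, each at total variation distance at most $\delta$.

The outer distributions have variance zero, so every model must keep them. In an $(\epsilon',\delta')$-DP model, the middle distribution then has mass at least $1-\delta'$ at both $a$ and $-a$. Hence $\delta'\ge1/2$.

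(ii) Let $q_{j+1}=q_j^{1+1/\alpha}$, and fix $\ell$ with $(1+1/\alpha)^\ell>2$. Take a chain of datasets indexed by $-\ell,\dots,\ell$. Assign $P_+(q_j)$ to index $j\ge0$, and $P_-(q_j)$ to index $-j<0$.

Every neighboring pair is explained by $(P_\pm(q_j),P_\pm(q_{j+1}))$ for one choice of sign. This is a post-processing of the Bernoulli laws with parameters $q_j$ and $q_{j+1}$. Since
$$q_j^\alpha q_{j+1}^{1-\alpha}=q_j^{1/\alpha}\qquad\text{and}\qquad q_{j+1}^\alpha q_j^{1-\alpha}\le q_{j+1},$$
both Rényi divergences tend to $0$ as $q_0\to0$.

In any model, the distributions at indices $\pm\ell$ satisfy $\mathbb E(X\mp a)^2\le4q_\ell=o(a^2)$. By Markov's inequality, the probability of $\{X>0\}$ tends to $1$ at one end of the chain and to $0$ at the other.

By Hölder's inequality, however, $(\alpha,\epsilon')$-Rényi DP implies $P(A)\le(e^{\epsilon'}Q(A))^{1-1/\alpha}$ for neighbors. Applying this $2\ell$ times gives a contradiction once $q_0$ is small enough. ∎
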